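# From Rescaling To Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a support vector machine becomes sparse when its training points are given random lengths. Suppose that $m$ points are separable with normalised margin $\kappa^{-1/2}$. With equal lengths, all $m$ can be essential support vectors. With lengths drawn independently from an explicit distribution on $[1,1/\rho]$, the exact solution keeps a fraction $\rho$ of the best margin, and its expected number of support vectors is at most
$$\left(\frac{1+\rho}{2(1-\rho)}+o(1)\right)\kappa\,\ln\frac m\kappa$$
for every kernel and every data set. We prove that no data-independent choice of lengths does better, even in the leading constant. This includes the case $\rho=0$ of unrestricted lengths. Random lengths also reduce the number of kernel evaluations needed for exact training from quadratic to nearly linear in $m$.

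## 1 Introduction

A large margin and a sparse expansion are the two classical explanations for the success of the support vector machine (SVM) [18]. Graepel, Herbrich and Williamson [7] connected them by reading Novikoff's theorem [15] as a sparsity guarantee: normalised margin $\kappa^{-1/2}$ forces the perceptron to use at most $\kappa$ points. They concluded that the perceptron has two advantages over the SVM, a better generalisation bound and guaranteed sparsity. The first has since disappeared [8]. The second has only been reinforced, since in high dimensions every training point is typically a support vector [10, 1]. The known margin-based sparsity guarantees belong to other algorithms, such as core set methods [3, 6] and post-processing [4], which inspect the data and select points one at a time.

In a separate remark, [7] observes that the length of a training point has no bearing on its classification, and therefore sets all lengths to one. The lengths do affect which points become support vectors. This suggests a question that appears not to have been asked: *can the lengths be chosen, without looking at the data, so that a large margin makes the SVM itself sparse?*

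We answer it affirmatively and determine the best possible guarantee, including its constant. The resulting method multiplies the normalised Gram matrix on both sides by a random diagonal matrix and calls an unmodified solver. To our knowledge, the only earlier bound on the number of support vectors that holds for all kernels and all data of a given margin is the trivial bound $m$.

The upper bound builds on the leave-one-out inequality of Jaakkola and Haussler [11]. Exposing one random coefficient at a time is familiar from smoothed analysis [16, 2, 13], and the use of exponentially decaying perturbations from [12, 14]. The optimal perturbation here turns out not to be exponential.

Section 2 fixes the setting and Section 3 proves the sparsity guarantee. Section 4 shows that it is optimal. Section 5 treats generalisation, soft margins and the cost of training.

## 2 (Rescaled) Support Vector Machines

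Let $Z=((x_1,y_1),\dots,(x_m,y_m))$ be a training set with labels $y_i\in\{-1,+1\}$, and let $\phi$ map into a Hilbert space, with $\phi(x_i)\ne0$. As in [7], classifiers have the form $x\mapsto\operatorname{sign}\langle\mathbf w,\phi(x)\rangle$. We write $\mathbf z_i=y_i\phi(x_i)/\|\phi(x_i)\|$ and $t_+=\max\{t,0\}$.

**Definition 1 (Normalised Margin).** Put $\Gamma_Z(\mathbf w)=\min_i\langle\mathbf w,\mathbf z_i\rangle/\|\mathbf w\|$ and $\Gamma_Z^*=\sup_{\mathbf w\neq0}\Gamma_Z(\mathbf w)$. The class $\mathcal Z(m,\kappa)$ consists of all training sets of size $m$, in all feature spaces, with $\Gamma_Z^*\ge\kappa^{-1/2}$.

If the $i$th point is given length $1/b_i$, the hard margin SVM returns
$$\mathbf w_{\mathbf b}=\operatorname{argmin}\left\{\|\mathbf w\|^2:\ \langle\mathbf w,\mathbf z_i\rangle\ge b_i\text{ for all }i\right\}.\tag{1}$$
A feasible vector is the solution if and only if there are coefficients with
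$$\mathbf w_{\mathbf b}=\sum_i\alpha_i\mathbf z_i,\qquad\alpha_i\ge0,\qquad\alpha_i\left(\langle\mathbf w_{\mathbf b},\mathbf z_i\rangle-b_i\right)=0.\tag{2}$$
A point is a *support vector* if its constraint is tight. It is *essential* if deleting it changes the solution. We denote the number of support vectors by $N(Z,\mathbf b)$, so that $\|\boldsymbol\alpha\|_0\le N(Z,\mathbf b)$.

Equal lengths give no sparsity at all. For $\kappa>1$ and orthonormal $\mathbf e_0,\dots,\mathbf e_m$, the points
$$\mathbf z_i=\kappa^{-1/2}\mathbf e_0+(1-1/\kappa)^{1/2}\mathbf e_i\tag{3}$$
form a set in $\mathcal Z(m,\kappa)$. For $\mathbf b=\mathbf 1$ all $\alpha_i$ are equal and positive by symmetry. By linear independence, all $m$ points are essential.

**Definition 2 (Oblivious Rescaling).** For $0\le\rho<1$, an *oblivious $\rho$-rescaling* is any probability distribution $Q$ on the vectors $\mathbf b\in(0,\infty)^m$ with $b_{\min}\ge\rho\,b_{\max}$. Its coordinates need not be independent. We put
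$$S_\rho(m,\kappa)=\inf_Q\ \sup_{Z\in\mathcal Z(m,\kappa)}\mathbf E_{\mathbf b\sim Q}\,N(Z,\mathbf b),\qquad c_\rho=\frac{1+\rho}{2(1-\rho)}.$$

Since $b_{\max}\mathbf w_{\mathbf 1}$ is feasible in (1), we have $\|\mathbf w_{\mathbf b}\|\le b_{\max}/\Gamma_Z^*$. Every such rescaling therefore satisfies
$$\Gamma_Z(\mathbf w_{\mathbf b})\ge\rho\,\Gamma_Z^*.$$

## 3 A Sparsity Guarantee for the Support Vector Machine

Let $\mathbf w^{(i)}$ solve (1) with the $i$th constraint deleted, and put $\tau_i=\langle\mathbf w^{(i)},\mathbf z_i\rangle$. This threshold does not depend on $b_i$. The margin limits the total amount by which the $b_i$ can overshoot their thresholds.

**Lemma 1 (Total Overshoot).** *Let $Z\in\mathcal Z(m,\kappa)$ and $\mathbf b\in[\rho,1]^m$. Every support vector satisfies $b_i\ge\tau_i$, and*
$$\sum_{i=1}^m(b_i-\tau_i)_+\,(1+\rho-b_i)\le\frac{(1+\rho)^2}4\,\kappa.\tag{4}$$

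*Proof.* If $b_i<\tau_i$, then $\mathbf w^{(i)}$ is feasible, so it equals $\mathbf w_{\mathbf b}$ and the $i$th constraint is slack.

Let $P_i$ be the polyhedron defined by the other constraints. The projection of $0$ onto $P_i$ is $\mathbf w^{(i)}$, and by (2) the projection of $\alpha_i\mathbf z_i$ is $\mathbf w_{\mathbf b}$. Projections do not increase distances, so we recover the inequality of [11]:
$$b_i-\tau_i\le\langle\mathbf w_{\mathbf b}-\mathbf w^{(i)},\mathbf z_i\rangle\le\alpha_i.$$

Write $A=\sum_i\alpha_i$. Taking the inner product of $\mathbf w_{\mathbf b}$ with a unit vector of maximal margin gives $\|\mathbf w_{\mathbf b}\|\ge A\kappa^{-1/2}$. By (2),
$$\sum_i\alpha_ib_i=\|\mathbf w_{\mathbf b}\|^2\ge A^2/\kappa.\tag{5}$$
The left side of (4) is thus at most $(1+\rho)A-A^2/\kappa\le(1+\rho)^2\kappa/4$. $\square$

We now need a distribution under which a threshold, once exceeded, tends to be exceeded substantially. The following one is matched to the weights in (4).

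**Definition 3 (Random Lengths).** For $L>0$ put $\sigma=(1-\rho^2)/(2L)$. Under $Q_{\rho,L}$ we take $b_i=1+\rho-v_i$, where the $v_i$ are independent with density
$$f(v)\propto\exp\left(\frac{v^2}{2\sigma}\right),\qquad\rho\le v\le1.$$

The sign of the exponent is positive. Most points are therefore long, and a few are short. We have $\sigma f'(v)=vf(v)$ and $f(1)=e^Lf(\rho)$. Integrating the first identity and using $v\le1$ gives
$$\sigma f(\rho)\le\frac1{e^L-1}.\tag{6}$$

**Lemma 2 (Single Overshoot).** *For a coordinate $b$ of $Q_{\rho,L}$ and every $\tau\in\mathbb R$,*
$$\mathbf P(b\ge\tau)\le\frac1\sigma\,\mathbf E\left[(b-\tau)_+(1+\rho-b)\right]+\frac{2L}{e^L-1}.$$

*Proof.* Put $t=1+\rho-\tau$, so that $b-\tau=t-v$. For $t\le\rho$ the left side vanishes. For $\rho\le t\le1$, integration by parts gives
$$\frac1\sigma\int_\rho^t(t-v)\,vf(v)\,dv=\int_\rho^t(t-v)f'(v)\,dv=\mathbf P(v\le t)-(t-\rho)f(\rho).$$
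By (6), $(1-\rho)f(\rho)\le2L/(e^L-1)$, which proves the claim in this range. As $t$ grows beyond $1$, the left side of the claim stays constant and the right side increases. $\square$

Apply Lemma 2 with $\tau=\tau_i$, conditionally on all coordinates other than $b_i$. Sum over $i$ and use Lemma 1. Since $(1+\rho)^2/(4\sigma)=c_\rho L$, we have proved the following.

**Theorem 1 (Sparsity of the Rescaled SVM).** *For all $0\le\rho<1$, $L>0$ and $Z\in\mathcal Z(m,\kappa)$,*
$$\mathbf E_{\mathbf b\sim Q_{\rho,L}}\,N(Z,\mathbf b)\le L\left(c_\rho\kappa+\frac{2m}{e^L-1}\right).\tag{7}$$
*In particular, the choice $L=\ln(m+1)$, which requires no knowledge of the margin, gives at most $(c_\rho\kappa+2)\ln(m+1)$ support vectors in expectation.*

For example, lengths between $1$ and $3$ give the bound $(\kappa+2)\ln(m+1)$. For the values $m=60\,000$ and $\kappa=600$ discussed in [7], the same range of lengths with $L=7$ makes (7) smaller than $5\,000$. By Markov's inequality, the sparsest of $\lceil\log_2(1/\delta)\rceil$ independent draws is within twice the bound with probability at least $1-\delta$.

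Almost surely $b_i\ne\tau_i$ for all $i$, so every support vector is essential. The problem of identifying the essential support vectors, raised in a footnote of [7], does not arise.

## 4 Main Result

The perceptron bound contains no logarithm, and one might hope to remove it from (7) by a better distribution, perhaps with dependent coordinates or unbounded range. We show that neither the logarithm nor its coefficient can be improved.

The hard training set consists of blocks of very different sizes. Within a block the SVM uses the points with the largest $b_i$, and it uses few of them only if these largest values are well spread. Blocks of different sizes test the spread at different quantiles of $\mathbf b$, and there is not enough room to spread all quantiles at once.

Fix $\rho\in[0,1)$, an integer $J\ge2$ and $\eta\in(0,1/3)$. Write $c=c_\rho$ and $\ell=\ln(m/\kappa)$. In this section asymptotic notation refers to $\kappa\to\infty$ and $\ell\to\infty$, with constants and rates depending only on $\rho,J,\eta$. Define
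$$\mu_j=\frac{\sqrt{1-(1-\rho^2)j/J}}{1-\rho}\quad(0\le j\le J),\qquad\lambda_j=\mu_{j-1}-\mu_j\quad(1\le j\le J),\qquad\Lambda_J=\sum_{j=1}^{J-1}\sqrt{\lambda_j\mu_j}.$$
The $\lambda_j$ are positive and sum to one.

**Lemma 3 (Block Weights).** *We have $\lambda_j\mu_j\le c/J$, and $\Lambda_J^2/J\to c$ as $J\to\infty$. If $q_1\ge\rho q_J$, then*
$$\sum_{j=1}^{J-1}\mu_j(q_{j+1}-q_j)\le\sum_{j=1}^J\lambda_jq_j.\tag{8}$$

*Proof.* From $\lambda_j(\lambda_j+2\mu_j)=\mu_{j-1}^2-\mu_j^2=2c/J$ we get $\lambda_j\mu_j=c/J-\lambda_j^2/2$ and $\lambda_j\le\sqrt{2c/J}$. Hence
$$c\ \ge\ \sqrt{c/J}\;\Lambda_J\ \ge\ \sum_{j<J}\lambda_j\mu_j\ \ge\ c-c/J-\sqrt{c/(2J)},$$
which gives the limit. By summation by parts, the right side of (8) minus the left side is $\mu_0q_1-\mu_Jq_J=(q_1-\rho q_J)/(1-\rho)\ge0$. $\square$

Given a partition $C_1,\dots,C_J$ of $\{1,\dots,m\}$, possibly with empty blocks, define a training set by the Gram matrix
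$$\langle\mathbf z_i,\mathbf z_{i'}\rangle=\frac1\kappa+\frac1{\sqrt\kappa}\left(\frac{\mathbb I_{j=j'}}{\lambda_j}-1\right)+\beta_j\,\mathbb I_{i=i'}\qquad(i\in C_j,\ i'\in C_{j'}).\tag{9}$$
Here $\beta_j=1-1/\kappa-(1/\lambda_j-1)/\sqrt\kappa$ makes the diagonal equal to one. For large $\kappa$ we have $0<\beta_j<1$.

The middle term of (9) is positive semidefinite, because $\sum_jX_j^2/\lambda_j\ge(\sum_jX_j)^2$ for all real $X_j$. Hence (9) is the Gram matrix of linearly independent unit vectors. The first term lets us realise them with a common coordinate $\kappa^{-1/2}$, so the training set lies in $\mathcal Z(m,\kappa)$. Put
$$F_j(q)=\sum_{i\in C_j}(b_i-q)_+,$$
a non-increasing function of $q$.

**Lemma 4 (Block Thresholds).** *Let $\kappa$ be sufficiently large. For every partition and every $\mathbf b\in(0,\infty)^m$ there are numbers $\theta_1,\dots,\theta_J$ such that, with $A=\kappa\sum_j\lambda_j\theta_j$:*

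1. *every $i\in C_j$ with $b_i>\theta_j$ is an essential support vector;*
2. *$F_j(\theta_j)\le A$;*
3. *if $\theta_j\ge0$, then $F_j(\theta_j)\ge(1-\eta)\lambda_jA$.*

*Proof.* Take $\boldsymbol\alpha$ from (2), and set
$$A_j=\sum_{i\in C_j}\alpha_i,\qquad A=\sum_jA_j,\qquad\theta_j=\frac A\kappa+\frac1{\sqrt\kappa}\left(\frac{A_j}{\lambda_j}-A\right).$$
Then $\kappa\sum_j\lambda_j\theta_j=A$, and $\langle\mathbf w_{\mathbf b},\mathbf z_i\rangle=\theta_j+\beta_j\alpha_i$ for $i\in C_j$. Feasibility and (2) give $\beta_j\alpha_i=(b_i-\theta_j)_+$. Together with linear independence, this proves the first claim.

Summing over $C_j$ gives $F_j(\theta_j)=\beta_jA_j\le A$. Finally, $\theta_j\ge0$ implies $A_j\ge(1-\kappa^{-1/2})\lambda_jA$, and $\beta_j(1-\kappa^{-1/2})\ge1-\eta$ for large $\kappa$. $\square$

We now choose the partition at random. Put
$$\pi_j=\tfrac12e^{-(J-j)\ell/J},\qquad M=m\pi_1=\tfrac12\kappa e^{\ell/J},\qquad H=\ell/J-2\ln\ell,$$
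and note that $\kappa\ell=o(M)$. For $j<J$, draw $\ln p_j$ independently and uniformly from $[\ln\pi_j,\ \ln(\pi_{j+1}/\ell^2)]$, an interval of length $H$. Let $p_J=1-\sum_{j<J}p_j$, which is at least $\pi_J=1/2$ for large $\ell$. Assign each index independently to a block, choosing $C_j$ with probability $p_j$. The distribution of the resulting training set $Z$ does not depend on $\mathbf b$.

**Lemma 5 (Lower Bound).** *Uniformly over all $\mathbf b\in(0,\infty)^m$ with $b_{\min}\ge\rho\,b_{\max}$, the expected number of essential support vectors of $Z$ is at least*
$$(1-o(1))\,(1-\eta)(1-3\eta)\,\frac{\Lambda_J^2}J\,\kappa\ell.$$

*Proof.* *Step 1: reference levels.* For $\xi>0$ let
$$g(q,\xi)=\sum_{i=1}^m\left(1-e^{-(b_i-q)_+/\xi}\right),$$
and let $q_j(\xi)$ be the least $q\ge b_{\min}$ with $g(q,\xi)\le\ell/\pi_j$. Then $b_{\min}\le q_1(\xi)\le\dots\le q_J(\xi)\le b_{\max}$.

The function $g$ is continuous, and it is strictly decreasing in $q$ wherever it is positive. Hence each $q_j(\xi)$ is continuous in $\xi$. The map $\xi\mapsto\kappa\sum_j\lambda_jq_j(\xi)$ sends $[\kappa b_{\min},\kappa b_{\max}]$ into itself, so it has a fixed point $A_0$. Abbreviating $q_j=q_j(A_0)$ and $g(q)=g(q,A_0)$, we have
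$$A_0=\kappa\sum_j\lambda_jq_j.\tag{10}$$
These levels are not random. For every outcome of $\mathbf p$,
$$p_j\,g(q_j)\ge\ell\quad\text{if }q_j>b_{\min},\qquad\qquad p_j\,g(q_{j+1})\le1/\ell\quad\text{if }j<J.\tag{11}$$

Let $B(q)$ be the number of indices $i\le m$ with $b_i>q$. For $j<J$ define $a_j$, $r_j<q_{j+1}$ and $s_j$ by
$$a_j=(1-3\eta)\lambda_jA_0,\qquad p_j\int_{r_j}^{q_{j+1}}B(q)\,dq=a_j,\qquad s_j=p_jB(r_j).\tag{12}$$
The number $r_j$ exists and is unique because $B\ge1$ below $b_{\max}$. We claim that
$$r_j\ge q_j-a_j/M.\tag{13}$$
If $q_j=b_{\min}$, this holds because $p_jB(q)=p_jm\ge M$ for $q<b_{\min}$. Otherwise we use (11) and the fact that $1-e^{-t}$ is $1$-Lipschitz on $[0,\infty)$:
$$p_j\int_{q_j}^{q_{j+1}}B(q)\,dq\ \ge\ p_jA_0\left(g(q_j)-g(q_{j+1})\right)\ \ge\ A_0(\ell-1/\ell)\ \ge\ a_j.$$
In this case even $r_j\ge q_j$.

By (10), $q_J\le A_0/(\kappa\lambda_J)$. Combining this with (13) and the monotonicity of $B$ gives
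$$q_{j+1}-r_j=O(A_0/\kappa),\qquad s_j\ge\frac{a_j}{q_{j+1}-r_j}=\Omega(\kappa).\tag{14}$$

*Step 2: typical partitions.* Conditionally on $\mathbf p$, and uniformly in $\mathbf p$, the following hold together with probability $1-o(1)$.

- (a) $|C_j|\ge M/2$ for all $j$.
- (b) For $j<J$, at least $(1-\eta)s_j$ indices of $C_j$ have $b_i>r_j$.
- (c) $F_j(q_j)>A_0$ for all $j$ with $q_j>b_{\min}$.
- (d) $F_j(r_j)<(1-\eta)\lambda_jA_0$ for $j<J$.

The counts in (a) and (b) are binomial, with means at least $M$ and equal to $s_j=\Omega(\kappa)$ respectively. Chebyshev's inequality gives both claims.

For (c), independence and (11) give $\mathbf E\,e^{-F_j(q_j)/A_0}\le e^{-p_jg(q_j)}\le e^{-\ell}$. So (c) fails for a given $j$ with probability at most $e^{1-\ell}$.

For (d), subadditivity of $1-e^{-t}$ and (11) give
$$\mathbf E\left[1-e^{-F_j(q_{j+1})/A_0}\right]\le p_j\,g(q_{j+1})\le1/\ell.$$
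Hence $F_j(q_{j+1})<\eta\lambda_jA_0$ with probability $1-O(1/\ell)$. The difference $F_j(r_j)-F_j(q_{j+1})$ is a sum of independent terms in $[0,q_{j+1}-r_j]$. Its mean is $a_j$ by (12), so its variance is at most $a_j(q_{j+1}-r_j)=O(A_0^2/\kappa)$. It is therefore below $a_j+\eta\lambda_jA_0$ with probability $1-O(1/\kappa)$. Adding the two estimates gives (d).

*Step 3: counting support vectors.* Put $s=\sum_{j<J}s_j$. We show that (a)–(d) force at least $(1-\eta)\min\{s,M/2\}$ essential support vectors.

Take $\theta_j$ and $A$ from Lemma 4. If some $\theta_j<b_{\min}$, every point of $C_j$ is essential and (a) suffices. Assume therefore that $\theta_j\ge b_{\min}>0$ for all $j$.

Suppose that $A<A_0$. Then $F_j(\theta_j)<A_0$, so (c) gives $\theta_j\ge q_j$ whenever $q_j>b_{\min}$. The same inequality holds by assumption when $q_j=b_{\min}$. Now (10) gives $A=\kappa\sum_j\lambda_j\theta_j\ge A_0$, a contradiction.

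Thus $A\ge A_0$. For $j<J$, Lemma 4 and (d) yield
$$F_j(\theta_j)\ge(1-\eta)\lambda_jA_0>F_j(r_j),$$
so $\theta_j<r_j$. By (b), the block $C_j$ contains at least $(1-\eta)s_j$ essential support vectors.

*Step 4: averaging over block sizes.* By (12), $r_j$ is a continuous, piecewise smooth function of $\ln p_j$ with derivative $a_j/s_j$. By (13), its values lie in $[q_j-a_j/M,\ q_{j+1}]$. Since $\ln p_j$ is uniform on an interval of length $H$,
$$\mathbf E\,\frac1{s_j}\le\frac{q_{j+1}-q_j}{a_jH}+\frac1{MH}.$$
The Cauchy–Schwarz inequality gives $\Lambda_J^2/s\le\sum_{j<J}\lambda_j\mu_j/s_j$. As $q_1\ge b_{\min}\ge\rho\,b_{\max}\ge\rho q_J$, Lemma 3 and (10) give
$$\Lambda_J^2\;\mathbf E\,\frac1s\ \le\ \frac{\sum_{j<J}\mu_j(q_{j+1}-q_j)}{(1-3\eta)A_0H}+\frac c{MH}\ \le\ \frac{1+o(1)}{(1-3\eta)\,\kappa H}.$$
By Jensen's inequality and $\kappa\ell=o(M)$,
$$\mathbf E\min\{s,M/2\}\ \ge\ \left(\mathbf E\,\frac1s+\frac2M\right)^{-1}\ \ge\ (1-o(1))(1-3\eta)\,\Lambda_J^2\,\kappa H.$$
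Since $s$ depends only on $\mathbf p$ and $H=(1-o(1))\ell/J$, Steps 2 and 3 complete the proof. $\square$

Averaging Lemma 5 over any oblivious rescaling $Q$ shows that some fixed training set attains the same bound against $Q$. By Lemma 3, the coefficient of $\kappa\ell$ comes arbitrarily close to $c_\rho$ when $J$ is large and $\eta$ is small. In the other direction, Theorem 1 with $L=\ell+\ln\ell$ gives $S_\rho(m,\kappa)\le c_\rho\kappa(\ell+\ln\ell)+O(\kappa)$. We arrive at our main result.

> **Theorem 2 (Optimal Sparsity by Rescaling).** *For every fixed $\rho\in[0,1)$, as $\kappa\to\infty$ and $m/\kappa\to\infty$,*
> $$S_\rho(m,\kappa)=\left(\frac{1+\rho}{2(1-\rho)}+o(1)\right)\kappa\,\ln\frac m\kappa.$$
> *The upper bound is attained by the independent lengths of Definition 3. The lower bound holds even if only essential support vectors are counted.*

No relation between the growth rates of $\kappa$ and $m/\kappa$ is required. The case $\rho=0$ shows that even arbitrary lengths, which may destroy the margin completely, leave $(\tfrac12-o(1))\kappa\ln(m/\kappa)$ support vectors. The Gram matrix (9) can be realised with any labels and any original norms, so access to these would not help the rescaling either.

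Access to the Gram matrix does help, by the usual core set argument. Let $\rho>0$, and let $\mathbf w_T$ be the equal-length SVM on a subset $T$, initially empty. While some point has $\langle\mathbf w_T,\mathbf z_i\rangle\le\rho$, add it to obtain $T'$. Then
$$\|\mathbf w_{T'}\|^2-\|\mathbf w_T\|^2\ge\|\mathbf w_{T'}-\mathbf w_T\|^2\ge(1-\rho)^2,$$
so the process ends with $|T|\le\kappa/(1-\rho)^2$. Taking $b_i=1$ on $T$ and $b_i=\rho$ elsewhere confines the support vectors to $T$. The logarithm is thus the price of not looking at the data (see Table 1).

| method | selects points adaptively | guaranteed fraction of $\Gamma_Z^*$ | points used in the worst case |
|---|---|---|---|
| perceptron [7] | yes | none | at most $\kappa$ |
| core sets [3, 6] | yes | $\rho$ | $O(\kappa/(1-\rho))$ |
| SVM, equal lengths | no | $1$ | $m$ |
| SVM, optimal random lengths | no | $\rho$ | $(c_\rho+o(1))\,\kappa\ln(m/\kappa)$ |

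Table 1: Sparsity guarantees on $\mathcal Z(m,\kappa)$. The last entry is an expectation over the lengths.

## 5 Impact on Generalisation and Training

Random lengths cost little in generalisation.

**Corollary 1 (Expected Error).** *Let $\rho>0$, and suppose that $m+1$ iid examples almost surely form a set in $\mathcal Z(m+1,\kappa)$. The SVM trained on $m$ examples rescaled by $Q_{\rho,L}$ has expected generalisation error at most*
$$\frac{(1+\rho)^2}{4\rho}\cdot\frac\kappa{m+1}.$$

*Proof.* By exchangeability, the expected error is at most the expected fraction of indices with $\tau_i\le0$ in a rescaled sample of size $m+1$. Each such index contributes at least $b_i(1+\rho-b_i)\ge\rho$ to the left side of (4). $\square$

For lengths between $1$ and $3$, this is $4/3$ times the classical leave-one-out bound [18].

For the rest of the section let $L=\ln(m+1)$, and write $G(\tau)=\mathbf P(b\ge\tau)$. Integrating $\sigma f'\le f$ and using (6) shows that the density of $b$ is at most $(G+1/m)/\sigma$. Hence $\ln(G+1/m)$ is $(1/\sigma)$-Lipschitz. Comparing its values at $\tau-h\sigma$ and $\tau+\sigma$ gives, for $h\ge0$,
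$$\mathbf P(b\ge\tau-h\sigma)\le e^{1+h}\left(\frac1\sigma\,\mathbf E\min\{\sigma,(b-\tau)_+\}+\frac1m\right).\tag{15}$$

On noisy data, soft margin SVMs need linearly many support vectors [17]. With random targets $b_i$ and a suitable penalty, this linear part is controlled by the hinge loss of any competitor.

**Theorem 3 (Soft Margins).** *Let $\rho>0$, let $Z$ be arbitrary, and let $\mathbf b\sim Q_{\rho,L}$. Let $\mathbf w$ minimise $\frac12\|\mathbf w\|^2+\sigma\sum_i(b_i-\langle\mathbf w,\mathbf z_i\rangle)_+$. For every fixed $\bar{\mathbf w}$, the expected number of indices with $\langle\mathbf w,\mathbf z_i\rangle\le b_i$ is at most*
$$e+\frac{2e}\rho\left(\frac{\|\bar{\mathbf w}\|^2\ln(m+1)}{1-\rho^2}+\sum_i\left(1-\langle\bar{\mathbf w},\mathbf z_i\rangle\right)_+\right).$$

*Proof.* Now $\mathbf w=\sum_i\alpha_i\mathbf z_i$ with $0\le\alpha_i\le\sigma$. Here $\alpha_i=0$ if $\langle\mathbf w,\mathbf z_i\rangle>b_i$, and $\alpha_i=\sigma$ if $\langle\mathbf w,\mathbf z_i\rangle<b_i$. Define $\mathbf w^{(i)}$ and $\tau_i$ by deleting the $i$th loss term. As before, every counted index has $b_i\ge\tau_i$.

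The proximal map of the remaining loss terms is non-expansive. It sends $0$ to $\mathbf w^{(i)}$ and $\alpha_i\mathbf z_i$ to $\mathbf w$. Hence $\langle\mathbf w,\mathbf z_i\rangle\le\tau_i+\alpha_i$, which implies $\alpha_i\ge\min\{\sigma,(b_i-\tau_i)_+\}$. By (15) with $h=0$, the expected count is at most $e(\mathbf E\|\boldsymbol\alpha\|_1/\sigma+1)$. Finally, by optimality of $\mathbf w$,
$$\rho\|\boldsymbol\alpha\|_1\le\sum_i\alpha_ib_i=\|\mathbf w\|^2+\sigma\sum_i\left(b_i-\langle\mathbf w,\mathbf z_i\rangle\right)_+\le\|\bar{\mathbf w}\|^2+2\sigma\sum_i\left(1-\langle\bar{\mathbf w},\mathbf z_i\rangle\right)_+.\qquad\square$$

We return to hard margins. With equal lengths, a deterministic algorithm must read all $\binom m2$ off-diagonal kernel values to compute the coefficients exactly. Indeed, near example (3) the solution is $\boldsymbol\alpha=\mathbf K^{-1}\mathbf 1>0$, where $\mathbf K$ is the Gram matrix of the $\mathbf z_i$, and it changes with every entry. Random lengths remove this obstacle. The proof follows a solution path, as in [9], and uses a log-Lipschitz perturbation to count the constraints met on the way, as [5] does for the simplex method.

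**Theorem 4 (Kernel Evaluations).** *Fix $\rho\in[0,1)$. There is an algorithm which, for $Z\in\mathcal Z(m,\kappa)$ and $\mathbf b\sim Q_{\rho,L}$, computes $\mathbf w_{\mathbf b}$ exactly using $O(m\,\kappa^{3/2}\ln^2(m+1))$ kernel evaluations in expectation.*

*Proof.* For $t\in[0,1]$ let $\mathbf w(t)$ solve (1) with targets $b_i-t$. Then $\mathbf w(1)=0$ and $\mathbf w(0)=\mathbf w_{\mathbf b}$. Let $W$ be the set of indices that are tight for some $t$.

The algorithm keeps a set $V$, initially empty, together with its rows of the kernel matrix. From these it computes the continuous, piecewise linear path $\mathbf w_V(t)$ for the constraints in $V$, and checks all $m$ constraints along it. If none is ever violated, it returns $\mathbf w_V(0)=\mathbf w_{\mathbf b}$. Otherwise let $t^*$ be the supremum of the parameters at which a violation occurs. The algorithm adds an index violated at parameters arbitrarily close to $t^*$, and repeats. By continuity and $\mathbf w_V(1)=0$, the vector $\mathbf w_V(t^*)$ is feasible, so it equals $\mathbf w(t^*)$, and the new index is tight there. Thus $V\subseteq W$ throughout, and it remains to bound $\mathbf E|W|$.

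Give pairs $(\mathbf w,t)$ the squared norm $\|\mathbf w\|^2+\kappa t^2$. For $u\in[-1,1]$, project $(0,u)$ onto the polyhedron
$$\{(\mathbf w,t):\ \langle\mathbf w,\mathbf z_i\rangle+t\ge b_i\text{ for all }i\}.$$
The optimality conditions are (2) with targets $b_i-t$, together with $t=u+A/\kappa$, where $A=\sum_i\alpha_i$. As in (5), conditions (2) imply $A^2/\kappa\le A(1-t)$. This has two consequences. First, each pair $(\mathbf w(t),t)$ with $t\in[0,1]$ is such a projection, for $u=t-A/\kappa\in[-1,1]$. Second, every such projection has $A\le\kappa(1-u)/2\le\kappa$.

Let $T_i(u)$ be the value of $\langle\mathbf w,\mathbf z_i\rangle+t$ at the projection computed without the $i$th constraint. It does not depend on $b_i$. The constraint normals have squared norm $1+1/\kappa$, so $T_i$ is $\sqrt{\kappa+1}$-Lipschitz. The projection argument of Lemma 1 shows that tightness at $u$ implies $b_i\ge T_i(u)$, and that
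$$\sum_i\left(b_i-T_i(u)\right)_+\le(1+1/\kappa)A\le\kappa+1.$$

Divide $[-1,1]$ into $n=\lceil\sqrt{\kappa+1}/\sigma\rceil$ equal intervals. Every $i\in W$ satisfies $b_i\ge T_i(u)-\sigma$ at one of their midpoints $u$. By (15) with $h=1$,
$$\mathbf E|W|\le n\,e^2\left(\frac{\kappa+1}\sigma+1\right)=O\left(\kappa^{3/2}\ln^2(m+1)\right).\qquad\square$$

## 6 Conclusion

A large margin guarantees sparsity for the SVM as well as for the perceptron, provided that the lengths of the training points are drawn at random rather than made equal. The best guarantee obtainable without inspecting the data is $(c_\rho+o(1))\,\kappa\ln(m/\kappa)$, and independent lengths with an explicit density attain it. The constant $c_\rho$ gives the exact asymptotic trade-off between the margin retained and the number of support vectors.

Two questions remain open. Our bounds control the expected number of support vectors, and we do not know whether a single draw meets the same leading constant with high probability. We also do not know whether the factor $\kappa^{3/2}$ in Theorem 4 can be reduced to $\kappa$.
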